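# Tight Sample Bounds for Black-Box Inventory Control with Capacities and Random Spoilage

Claude

*Autonomous unpublished manuscript*

Subject classifications: inventory/production: stochastic models, approximations; dynamic programming: sample complexity

## 1. Abstract

We study the number of samples needed to find a $\delta$-optimal ordering policy for a $T$-period, single-product system. The system has independent bounded noise, unknown concave Lipschitz profits, convex ordering constraints and random spoilage. Truong and Roundy solve this problem with $\tilde O(T^8/\delta^2)$ samples. We show that $\Omega(T^4/\delta^2)$ samples are necessary in the worst case, even when the profit function is known. We match this bound up to logarithmic factors, provided that $\delta$ is at most the scale of one period's noise and that each sample reports the profit, demand and spoilage of its period. We also show that any method that sees only the total profit of each simulated path, as theirs does, needs $\Omega(T^6/\delta^2)$ samples. Our bounds concern samples rather than running time.

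## 2. Introduction

Sample bounds for multi-period inventory problems are often high powers of the horizon. Some of these powers reflect real difficulty, and others come from the method or its analysis. A lower bound is needed to tell them apart.

We give such bounds for the inventory model in Section 7 of Truong and Roundy. The seller's profit function is a black box. Orders are subject to convex constraints, such as capacities and minimum quantities. The next inventory position is a random linear function of the current one, with slope at most $\beta$ in absolute value. Their IC Algorithm uses $\tilde O(T^8/\delta^2)$ samples when $\beta=1$, and $\tilde O(T^4/\delta^2)$ samples for fixed $\beta<1$. (The display after their Theorem 10 prints $T^5$ for $\beta=1$. The theorem itself and their conclusion give $T^8$.) They attribute a factor $T^2$ to the use of function values instead of gradients.

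Suppose that a sample reveals the profit, demand and spoilage of one period. For $1/2\le\beta\le1$, small $\delta$ and a sufficiently wide inventory range, we show that the worst-case number of samples is
$$\tilde\Theta\left(\frac{T^3H}{\delta^2}\right),\qquad H=\min\Big\{T,\frac1{1-\beta}\Big\}.$$
The exponents 8 and 4 therefore become 4 and 3, and can fall no further. Not knowing the profit function adds only a term $\tilde O(T^3/\delta^2)$ and logarithmic factors. It is much more expensive to observe only sums of profits along paths. For $\beta=1$, that restriction forces an exponent of at least 6.

The closest earlier results assume known holding and shortage costs and no spoilage. Levi, Roundy and Shmoys (2007) obtain relative-error guarantees with $\tilde O(T^6)$ samples. Cheung and Simchi-Levi (2019) give polynomial bounds for Sample Average Approximation (SAA) under capacity constraints. For additive error without capacities, Qin, Simchi-Levi and Zhu (2023) obtain order $T^4/\delta^2$ samples in total, and Xie, Ma and Xin (2024) obtain order $T^3/\delta^2$. Qin, Simchi-Levi and Zhu (2026) and Han et al. (2026) prove that the cubic rate is optimal there. Our first lower bound shows that this rate does not extend to the present model.

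Our proofs draw on several known ideas. The lower bounds use Assouad's method (see Tsybakov 2009), as does that of Qin et al. (2026). Controlling the slopes of empirical value functions follows Levi et al. and Cheung and Simchi-Levi. Telescoping conditional variances comes from Azar, Munos and Kappen (2013), although we apply it to slopes rather than values. Probing at many scales is familiar from convex bandits (Bubeck and Eldan 2016), and averaging successive policies resembles the update of Kakade and Langford (2002). Lower and upper maximizers are taken from Truong and Roundy. For a single period, Carpentier et al. (2026) give a sharp derivative-free algorithm.

Besides the hard instances, we add two arguments. The first shows that the SAA error accumulated between visits to a nearly flat part of the value function is proportional to the expected time between those visits. The second reduces a problem with black-box profits to logarithmically many problems with known profits.

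Section 3 gives the model and Section 4 the lower bounds. Section 5 treats known profits, and Section 6 treats black-box profits. Section 7 extends the guarantee to all starting states. Section 8 concludes, and the longer proofs are in the Appendix.

## 3. The Model

This section states the dynamic program, the assumptions and the sampling oracle.

In period $t=1,\dots,T$, the seller observes $x_t\in X_t$ and chooses
$$y_t\in A_t(x_t)=[l_t(x_t),u_t(x_t)]\subseteq Y_t .$$
The profit is $F_t(y_t,\xi_t)$, and the next position is
$$x_{t+1}=g_t(y_t,\xi_t)=\theta_t(\xi_t)\,y_t-D_t(\xi_t).$$
Here $D_t$ is the demand and $\theta_t$ is the fraction of stock that survives. The $\xi_t$ are independent, with unknown laws. The compact intervals $X_t,Y_t$, the functions $l_t\le u_t$, and the constants $\kappa,\lambda>0$, $L\ge1$ and $\beta\in[0,1]$ are known.

**Assumption 1.** The function $l_t$ is convex, $u_t$ is concave, and both are 1-Lipschitz. The length of $Y_t$ is at most $L\lambda$.

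**Assumption 2.** We have $|\theta_t|\le\beta$. For each $y\in Y_t$, the values $g_t(y,\cdot)$ lie in a subinterval of $X_{t+1}$ of length at most $\lambda$.

**Assumption 3.** For each $y\in Y_t$, the values $F_t(y,\cdot)$ lie in an interval of length $\kappa\lambda$. The mean $f_t(y)=E[F_t(y,\xi_t)]$ is concave and $\kappa$-Lipschitz.

Truong and Roundy allow $l_t,u_t$ to be $\alpha$-Lipschitz. Replacing $x$ by $\alpha x$ reduces that case to ours and leaves their parameter $\beta$ unchanged.

The dynamic program is
$$V_t(y)=f_t(y)+E[v_{t+1}(g_t(y,\xi_t))],\qquad v_t(x)=\max_{y\in A_t(x)}V_t(y),\qquad v_{T+1}=0. \tag{1}$$

A *policy* chooses feasible actions, possibly at random, from its starting state and the past pairs $(\theta,D)$. The *base-stock policy* with levels $b_t$ chooses the point of $A_t(x)$ nearest to $b_t$. This point is the median of $l_t(x)$, $b_t$ and $u_t(x)$. It therefore moves by at most $\max\{|x-x'|,|b_t-b_t'|\}$ when $x$ and $b_t$ change.

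By induction, $V_t$ and $v_t$ are concave and $\kappa H$-Lipschitz. A base-stock policy $\pi^*$ whose levels maximize the $V_t$ is optimal.

A *sample* at a chosen pair $(t,y)$ returns $(F_t(y,\xi),\theta_t(\xi),D_t(\xi))$ for a fresh copy $\xi$ of $\xi_t$. When $\theta_t$ is a known constant, this is the same as observing the profit and the next inventory position.

An algorithm draws at most a fixed number of samples, adaptively, and returns a policy. It is *$(\delta,p)$-PAC* if, with probability at least $1-p$, the policy earns at least $v_1(x_1)-\delta$ from the given state $x_1$. It is *uniformly $(\delta,p)$-PAC* if, with that probability, the policy earns at least $v_t(x)-\delta$ from every start $(t,x)$.

We write $\Lambda=\log(3TL\kappa\lambda/(\delta p))$. In a subroutine with tolerance $\epsilon$, we put $\epsilon$ in place of $\delta$. The notation $\tilde O$ hides powers of $\Lambda$, and all other hidden constants are absolute. Outside the theorem statements we choose units in which $\kappa=\lambda=1$.

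## 4. Two Lower Bounds

This section gives two families of hard instances. The first is hard for every algorithm. The second is hard for algorithms that use the same information as the IC Algorithm.

In the first family, the seller has one chance to build stock for a known demand peak. Take $\beta=1$ and $k\approx T/2$. The seller may order up to $k$ units in period 1 and nothing afterward. A demand of $k$ units arrives in period $k$. In each of the first $k$ periods, a fraction $1/k$ of the stock spoils with an unknown probability $q$.

We set the holding cost so that all order sizes are equally good at $q=1/2$. Changing $q$ by $\epsilon$ changes the value of one unit by order $\epsilon T$, and the value of a full order by order $\epsilon T^2$. The seller must therefore learn $q$ to within order $\delta/T^2$. For $\beta<1$ we repeat this construction in blocks of length about $H$.

**Theorem 1.** *Let $T\ge2$, $1/2\le\beta\le1$, $L\ge H$ and $\delta\le2^{-16}\kappa\lambda TH$. There is a family of instances on which every $(\delta,1/8)$-PAC algorithm needs*
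$$\Omega\left(\frac{T^3H\kappa^2\lambda^2}{\delta^2}\right)$$
*samples. The instances share known demands and known, stationary, linear holding and backlogging costs.*

For the second bound we change the oracle. A *path query* names a period $t$, an action in that period and a policy for the later periods. It returns only the total profit over periods $t,\dots,T$, and it is charged $T-t+1$ samples. The IC Algorithm uses only such queries, and its cost is counted in this way.

**Theorem 2.** *Let $T\ge3$, $\beta=1$, $L\ge T$ and $\delta\le\kappa\lambda T/48$. There is a family of instances, with $\theta_t\equiv1$ and unknown profits, on which every $(\delta,1/8)$-PAC algorithm restricted to path queries needs*
$$\Omega\left(\frac{T^6\kappa^2\lambda^2}{\delta^2}\right)$$
*samples.*

## 5. Known Profits: Bounding the Error by Excursions

In this section the $f_t$ are known, and we show that SAA attains the rate of Theorem 1.

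Draw $n$ samples in each period. Let $P_t$ and $\hat P_t$ denote expectation under the true and empirical laws of $(\theta_t,D_t)$. Solving (1) with $\hat P_t$ gives functions $\hat V_t,\hat v_t$ and a base-stock policy $\hat\pi$.

Each period can contribute an error of order $H/\sqrt n$. Adding these errors would require $T^3H^2/\delta^2$ samples. We need them to cancel, although $\hat\pi$ depends on the data. The way around this dependence is that $\hat\pi$ agrees with $\pi^*$ wherever $V_t$ is steep.

**Lemma 1.** *There is an absolute constant $C$ such that, if $n\ge CH^3\Lambda$, then with probability at least $1-p/2$ all the functions $\hat V_t-V_t$ and $\hat v_t-v_t$ are $\sqrt H$-Lipschitz.*

Define the *ascent rate* and the *flat zone* by
$$\sigma_t(y)=\sup_{y'\in Y_t\setminus\{y\}}\frac{(V_t(y')-V_t(y))^+}{|y'-y|},\qquad Z_t=\{y\in Y_t:\sigma_t(y)\le\sqrt H\},$$
where an empty supremum is zero. By concavity, $Z_t$ is an interval containing the maximizers of $V_t$. It does not depend on the data.

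On the event of Lemma 1, $Z_t$ also contains the maximizers of $\hat V_t$. If $\pi_t^*(x)\notin Z_t$, then $A_t(x)$ lies entirely on one side of $Z_t$. Hence, on that event,
$$\pi^*_t(x)\notin Z_t\quad\Longrightarrow\quad\hat\pi_t(x)=\pi^*_t(x). \tag{2}$$

Fix $(t,y)$. Let $y_t=y$, and generate $y_{t+1},\dots,y_T$ by following $\pi^*$ in the true system. The *excursion* from $(t,y)$ ends at the first $j>t$ with $y_j\in Z_j$. Call this time $\tau$, and set $\tau=T+1$ if there is none. Let $d=E[\tau-t]\ge1$.

**Lemma 2.** *Let $w_{t+1},\dots,w_{T+1}$ be functions such that each $w_j-v_j$ is $\sqrt H$-Lipschitz. Put*
$$\phi_j(\xi)=E\big[\mathbf 1\{j<\tau\}\,w_{j+1}(g_j(y_j,\xi))\big],$$
*where the expectation is over the excursion and $\xi$ is held fixed. Then*
$$\sum_{j=t}^T\operatorname{Var}\phi_j(\xi_j)\le25Hd^2 .$$

An excursion thus contributes an error of order $d\sqrt{H/n}$. The lengths of successive excursions add up to at most $T$, which leads to the following bound.

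**Theorem 3.** *Suppose that the $f_t$ are known and $\delta\le\kappa\lambda$. With $n=O(T^2H\Lambda\kappa^2\lambda^2/\delta^2)$ samples per period, SAA is uniformly $(\delta,p)$-PAC. On the same event, $|\hat v_t(x)-v_t(x)|\le\delta/2$ for all $t$ and $x$.*

## 6. Black-Box Profits: the Averaging Algorithm

We now remove the assumption that the $f_t$ are known. Given a current policy, we fit surrogate profit functions that are just accurate enough to improve it. We then solve the surrogate problem by SAA and average the two policies.

A *path* is a realization of $(\theta_t,D_t)_{t\le T}$, and it costs $T$ samples. A *plan* $c=(c_1,\dots,c_T)$ lists the actions of a deterministic policy started at $x_1$, as functions of the path. Transitions are linear and constraints are convex, so a convex combination of plans is a plan. It is carried out by running its components on the observed $(\theta,D)$ and averaging their actions.

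For a sequence $\varphi=(\varphi_t)$ of concave 1-Lipschitz functions, write
$$J_\varphi(c)=E\sum_t\varphi_t(c_t).$$

Fix $\epsilon\le1$ and put $h=\epsilon/T$. Let $\Pi$ be the set of base-stock plans whose levels lie on a grid of mesh $h$. Then $\log|\Pi|=O(T\Lambda)$. Rounding the levels of a base-stock plan to this grid moves each action by at most $h$, and so changes $J_\varphi$ by at most $\epsilon$.

We probe the profit at the $O(\Lambda)$ offsets
$$\mathcal O=\{0\}\cup\{\pm2^jh:\ j=0,1,\dots,\ 2^jh\le L\}.$$
For $z,y\in Y_t$ we define a probability measure $\nu_{z,y}$ as follows. If $|y-z|<h$, it is the point mass at $z$. Otherwise let $q$ be the point of $z+\mathcal O$ that lies between $z$ and $y$ and is farthest from $z$. Then $\nu_{z,y}$ puts mass
$$w=\frac{y-z}{2(q-z)}\in[1/2,1)$$
at $q$, and the remaining mass at $z$.

**Lemma 3.** *If $\psi$ is concave and 1-Lipschitz on $Y_t$, then*
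$$\frac{\psi(z)+\psi(y)}2-h\le\int\psi\,d\nu_{z,y}\le\psi\Big(\frac{z+y}2\Big)+h .$$

**Proof.** The case $|y-z|<h$ follows from the Lipschitz bound. Otherwise $\nu_{z,y}$ has mean $(z+y)/2$, and Jensen's inequality gives the upper bound. Since $q=z+(y-z)/(2w)$, concavity gives $w(\psi(q)-\psi(z))\ge(\psi(y)-\psi(z))/2$. This is the lower bound. □

Define $\Phi_\varphi(c,\pi)=E\sum_t\int\varphi_t\,d\nu_{c_t,\pi_t}$. Then $\Phi_\varphi(c,c)=J_\varphi(c)$, and Lemma 3 gives
$$\frac{J_\varphi(c)+J_\varphi(\pi)}2-\epsilon\le\Phi_\varphi(c,\pi)\le J_\varphi\Big(\frac{c+\pi}2\Big)+\epsilon. \tag{3}$$
Whatever $\pi$ is, $\Phi_\varphi(c,\pi)$ involves $\varphi_t$ only at the points $c_t+\mathcal O$. One set of probes therefore serves all of $\Pi$.

**Fitting Subroutine**

**Input:** $\epsilon$, $p$, and a convex combination $c$ of base-stock plans.

**Output:** Concave 1-Lipschitz functions $\hat f_t$ such that, with probability at least $1-p$,
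$$|\Phi_{\hat f}(c,\pi)-\Phi_f(c,\pi)|\le\epsilon\quad\text{for all }\pi\in\Pi\cup\{c\}. \tag{4}$$

**Subroutine:** Let $\gamma=T^{-1/2}$, $R=C_1\sqrt{T\Lambda}$ and $m=\lceil C_2T^2\Lambda^3/\epsilon^2\rceil$. Here $C_1$ is a large constant, and $C_2$ is large given $C_1$.

1. Draw one path, and let $c_t^0$ be the actions of $c$ on it. Set $W_t=Y_t\cap(c_t^0+\mathcal O+[-R,R])$.
2. Choose a $\gamma$-net of each $W_t$ with $O(|\mathcal O|R/\gamma)$ points. At each net point, average $\lceil C_1T\Lambda\rceil$ profit samples.
3. Draw $m$ new paths, indexed by $i$. For each $i$, each $t$ and each $z\in(c_t^i+\mathcal O)\cap W_t$, draw a fresh profit sample $F_t^i(z)$.
4. Return concave 1-Lipschitz functions $\hat f_t$ that are within $\gamma$ of the averages from Step 2 and satisfy
$$\Big|\frac1m\sum_{i,t}\int_{W_t}(\hat f_t-F_t^i)\,d\nu_{c_t^i,\pi_t^i}\Big|\le\frac\epsilon4\quad\text{for all }\pi\in\Pi\cup\{c\}. \tag{5}$$
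If there are none, return zero functions.

**Lemma 4.** *The Fitting Subroutine meets its output guarantee with $O(T^3\Lambda^4/\epsilon^2)$ samples.*

**Averaging Algorithm**

**Input:** $\delta\le1$, $p$, and a starting state $x_1$.

**Output:** A plan $c$ and a number $\hat v$ such that, with probability at least $1-p$, we have $J_f(c)\ge v_1(x_1)-\delta$ and $|\hat v-v_1(x_1)|\le\delta$.

**Algorithm:** Let $\epsilon=\delta/36$ and $K=\lceil4\log(TL/\epsilon)\rceil+1$. Start with any $c\in\Pi$ and repeat the following steps $K$ times. Each call uses fresh samples, tolerance $\epsilon$ and failure probability $p/(2K)$.

1. Run the Fitting Subroutine on $c$ to obtain $\hat f$.
2. Run SAA with the known profits $\hat f$. Round its levels to obtain $\pi\in\Pi$, and set $\hat v=\hat v_1(x_1)$.
3. Replace $c$ by $(c+\pi)/2$.

**Theorem 4.** *Under Assumptions 1–3 and for $\delta\le\kappa\lambda$, the Averaging Algorithm meets its output guarantee with*
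$$O\left(\frac{\kappa^2\lambda^2}{\delta^2}\big(T^3H\Lambda^2+T^3\Lambda^5\big)\right)$$
*samples. In particular, it is $(\delta,p)$-PAC.*

**Proof.** Assume that all $2K$ calls succeed, and consider one round. Write $J=J_f$ and $\hat J=J_{\hat f}$, with maxima $J^*$ and $\hat J^*$ over all plans. Let $\Gamma=J^*-J(c)$.

By (4), $|\hat J(c)-J(c)|\le\epsilon$. By (3) and (4), every $\pi'\in\Pi$ satisfies
$$\hat J\Big(\frac{c+\pi'}2\Big)\ge\frac{J(c)+J(\pi')}2-3\epsilon,\qquad J\Big(\frac{c+\pi'}2\Big)\ge\frac{\hat J(c)+\hat J(\pi')}2-3\epsilon .$$
Apply the first inequality to the rounded optimal plan. Apply the second to the plan $\pi$ from Step 2, which has $\hat J(\pi)\ge\hat J^*-2\epsilon$. We obtain
$$\hat J^*\ge J^*-\frac\Gamma2-3.5\epsilon,\qquad J\Big(\frac{c+\pi}2\Big)\ge\frac{J(c)+\hat J^*}2-4.5\epsilon. \tag{6}$$

The new gap is therefore at most $3\Gamma/4+6.25\epsilon$. The initial gap is at most $TL$, so the gap is at most $26\epsilon$ both before and after the last round.

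In the last round, (6) gives $J^*-16.5\epsilon\le\hat J^*\le J^*+35\epsilon$. Theorem 3 gives $|\hat v-\hat J^*|\le\epsilon/2$, so $|\hat v-J^*|\le\delta$. The sample count follows from Lemma 4, Theorem 3 and $K=O(\Lambda)$. □

## 7. All Starting States: Lower and Upper Maximizers

The IC Algorithm gives a guarantee from every period and state. This section obtains the same guarantee with $\tilde O(T^4/\delta^2)$ samples, which is optimal for $\beta=1$ by Theorem 1. We first bracket the maximizers of each $V_t$.

**Lemma 5.** *Let $V$ be concave and $H$-Lipschitz on an interval of length at most $L$. Suppose that $V$ can be evaluated with error at most $\eta\le1$, and let $K'=\lceil\log_{3/2}(HL/\eta)\rceil$. Then $O(K'+1)$ evaluations yield evaluated points $a\le b$ such that $[a,b]$ contains every maximizer and*
$$\min\{V(a),V(b)\}\ge\max V-(2K'+6)\eta .$$

**Theorem 5.** *Under Assumptions 1–3 and for $\delta\le\kappa\lambda$, there is a uniformly $(\delta,p)$-PAC algorithm that uses $\tilde O(T^4\kappa^2\lambda^2/\delta^2)$ samples.*

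**Proof.** Choose $\eta=\Theta(\delta/\Lambda)$ so that $(2K'+7)\eta\le\delta$. To evaluate $V_t(y)$, run the Averaging Algorithm with tolerance $\eta$ on periods $t,\dots,T$, with the first action fixed at $y$. Append idle periods so that every run has the same parameters. A run also returns a plan worth at least $V_t(y)-\eta$. Lemma 5 then gives a bracket $[a_t,b_t]$ for each $t$. We divide the failure probability equally among the $O(T\Lambda)$ runs.

Perform the $T$ searches in step with each other, and let simultaneous SAA calls share one fresh batch of samples. Their surrogates are fixed before the batch is drawn, so Theorem 3 applies to each call. The SAA calls use $\tilde O(T^3H/\delta^2)$ samples in all. The fitting calls use $\tilde O(T^4/\delta^2)$.

The policy acts as follows from any start. While $A_j(x_j)$ misses $[a_j,b_j]$, it takes the endpoint of $A_j(x_j)$ nearest to the bracket. This action is exactly optimal.

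At the first $j$ at which the two intervals meet, it takes a feasible point $wa_j+(1-w)b_j$. From then on it follows the same convex combination of the plans found for $a_j$ and $b_j$. By concavity, this earns at least $\max V_j-\delta\ge v_j(x_j)-\delta$. A loss is incurred at most once, which proves the theorem. □

## 8. Conclusion

For $T\ge2$, $1/2\le\beta\le1$, $L\ge H$, $\delta\le2^{-16}\kappa\lambda$ and $p\le1/8$, Theorems 1 and 4 show that the worst-case number of per-period samples is
$$\tilde\Theta\left(\frac{\kappa^2\lambda^2}{\delta^2}\,T^3\min\Big\{T,\frac1{1-\beta}\Big\}\right).$$
The rate is the same for known and for black-box profit functions. An oracle for the gradients of the one-period profits would therefore not improve it.

The powers of $T$ have simple sources. With $n$ samples per period, error accumulates at the rate $\sqrt{H/n}$ per period. This requires $n\approx T^2H/\delta^2$, and there are $T$ periods to sample. Under path queries, the variance of a path total can be of order $T^3$. Resolving each decision to within $\delta/T$ costs a further factor $T^2$, and each path has length of order $T$. The product is the $T^6$ of Theorem 2.

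Several cases are not settled here.

- Theorem 1 uses random spoilage. Without spoilage, Theorem 4 and the cubic lower bound of Qin et al. (2026) place the exponent between 3 and 4.
- For path queries, Theorem 2 and the bound of Truong and Roundy place the exponent between 6 and 8.
- Our upper bounds need random spoilage to be recorded separately from demand.
- Condition (5) has exponentially many constraints, so we do not claim a polynomial running time.

## Appendix. Technical Proofs

We use three standard inequalities.

- *Azuma–Hoeffding and bounded differences* (McDiarmid 1989). If the $i$th increment of a mean-zero martingale $M$ lies, given the past, in an interval of length $r_i$, then $P(|M|\ge s)\le2\exp(-2s^2/\sum r_i^2)$. The same bound holds for a centered function of independent variables that changes by at most $r_i$ with its $i$th argument.
- *Freedman (1975).* If the increments are at most $r$ in absolute value and $Q$ is the sum of their conditional variances, then $P(|M|\ge s,\ Q\le b)\le2\exp(-s^2/(2b+2rs))$.
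- *Massart (1990).* The empirical distribution function of $n$ i.i.d. observations has uniform error greater than $s$ with probability at most $2e^{-2ns^2}$.

We also need two auxiliary lemmas. For $\omega\in\{0,1\}^B$, let $\omega^b$ denote $\omega$ with coordinate $b$ flipped.

**Lemma 6.** *Let $Q_\omega$ be the law of an algorithm's output on instance $\omega$. Let $z_b\in[0,1]$ be a function of the output and of the coordinates of $\omega$ other than $b$. Suppose that the total variation distance $\mathrm{TV}(Q_\omega,Q_{\omega^b})$, averaged over $\omega$ and $b$, is at most $1/2$. Then for some $\omega$,*
$$Q_\omega\Big(\sum_b|z_b-\omega_b|>B/8\Big)\ge1/7 .$$

**Proof.** If $\omega_b=0$, then $E_\omega z_b+E_{\omega^b}(1-z_b)\ge1-\mathrm{TV}(Q_\omega,Q_{\omega^b})$. So $B^{-1}\sum_b|z_b-\omega_b|$ has mean at least $1/4$ when $\omega$ is uniform. It is at most 1, and hence exceeds $1/8$ with probability at least $1/7$. □

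**Lemma 7.** *Let $\nu_1,\dots,\nu_n$ be i.i.d. random probability measures on $\mathbb R$, with mean $\nu$ and average $\bar\nu$. Then*
$$E\sup_z|(\bar\nu-\nu)(-\infty,z]|\le2/\sqrt n .$$

**Proof.** Draw one point from each $\nu_i$. These points are i.i.d. with law $\nu$, and the conditional mean of their empirical law is $\bar\nu$. Apply Jensen's inequality and integrate Massart's bound. □

**Proof of Theorem 1.** Let $k=\lfloor H/2\rfloor$ and $B=\lfloor T/(2k)\rfloor$. Since $2\le H\le T$, we have $k\ge H/4$ and $Bk\ge T/4$. Since $\beta\ge1-1/H$, we have $\beta^k\ge1/2$. Put $\epsilon=1024\delta/(Bk^2)$, which is at most $1/4$.

*The instances.* Let $x_1=0$, and form $B$ blocks of $2k$ periods. Any remaining periods have the single action 0. The profit in every period is $-ay^+-y^-$, with $a$ chosen below. In the first period of a block, $A_t(x)=[0,k]$. In its other periods, $A_t(x)=\{x\}$.

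- In the first $k$ periods of block $b$, let $Y_t=[0,k]$ and $\theta_t=\beta(1-I_t/k)$, where $I_t$ is Bernoulli with mean $q_b$. Demand is $k$ in the $k$th period and zero before it.
- In the last $k$ periods, let $Y_t=[-k,0]$, $\theta_t=\beta$ and $D_t=0$.

Let $q_b=1/2-\epsilon$ if $\omega_b=1$, and $q_b=1/2+\epsilon$ otherwise. The range of $\theta_ty$ is at most $\beta|y|/k\le1$, so Assumption 2 holds.

*The loss.* Write $r=\beta(1-q_b/k)$ and $r_0=\beta(1-1/(2k))$. Bernoulli's inequality gives $r^k\ge1/8$ and $r_0^k\ge1/4$. With all sums over $0\le j<k$, set
$$a=r_0^k\,\frac{\sum\beta^j}{\sum r_0^j}\in[1/4,1].$$
Ordering up to $y$ at the start of the block earns $Gy$ plus a constant, where
$$G=-a\sum r^j+r^k\sum\beta^j=a\sum r^j\big[(r/r_0)^{k-j}-1\big].$$

Here $r/r_0=1\pm\eta$ with $\eta=\epsilon/(k-\frac12)$, and the sign is positive exactly when $\omega_b=1$. For $1\le i\le k$ we have $i\eta\le1/2$, so $|(1\pm\eta)^i-1|\ge i\epsilon/(2k)$. Hence $G$ has the same sign, and $|G|\ge\epsilon k/128$.

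The blocks do not interact, so the optimal action in block $b$ is $k\omega_b$. Let $kz_b$ be the expected action of the returned policy at the start of block $b$. For a fixed policy, this depends only on $\omega_1,\dots,\omega_{b-1}$. The policy loses at least
$$\frac{\epsilon k^2}{128}\sum_b|z_b-\omega_b|=\frac{8\delta}B\sum_b|z_b-\omega_b| .$$

*The information.* Flipping $\omega_b$ affects only samples from block $b$. Each such sample has Kullback–Leibler divergence at most $4\epsilon^2/(3/16)\le22\epsilon^2$. Suppose that the algorithm draws at most $N$ samples. The chain rule, Pinsker's inequality and Jensen's inequality bound the average total variation distance by $\sqrt{11\epsilon^2N/B}$.

If $N\le B/(44\epsilon^2)$, Lemma 6 gives an instance on which the loss exceeds $\delta$ with probability at least $1/7>1/8$. Therefore
$$N>\frac{B^3k^4}{44\cdot2^{20}\,\delta^2}\ge2^{-34}\,\frac{T^3H}{\delta^2}.\qquad\square$$

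**Proof of Theorem 2.** Let $k=\lfloor T/3\rfloor\ge T/6$, $k'=T-2k\ge k$ and $\epsilon=8\delta/k\le1$. Set $x_1=0$ and $\theta_t=1$ throughout. For $\omega\in\{0,1\}^k$, define an instance as follows.

- For $t\le k$, let $A_t(x)=[0,1]$ and $D_t=1$. The profit is $-\epsilon|y-\omega_t|$.
- Let $A_{k+1}(x)=\{0\}$, and $A_t(x)=\{x\}$ for $t>k+1$.
- For $k<t\le2k$, the profit is zero. The demand has density $\psi^2$, where $\psi(s)=\sqrt2\sin(\pi s)$ on $[0,1]$ and $\psi=0$ elsewhere.
- For $t>2k$, the demand is zero and the profit is $y$.

For $t>k$ we may take $Y_t=[-\min\{t-k-1,k\},0]$.

A path query that starts after period $k$ carries no information about $\omega$. A query that starts at $t\le k$ costs more than $2k$ samples and returns
$$-\epsilon\sum_{j=t}^k|y_j-\omega_j|-k'\sum_{j=k+1}^{2k}D_j .$$
Given the query and its randomization, the actions $y_t,\dots,y_k$ are fixed. Flipping one coordinate of $\omega$ thus shifts the answer by a constant of size at most $\epsilon$. The same shift results from moving each of the $k$ random demands by at most $\epsilon/(kk')$.

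Let $\mathsf h^2$ denote the squared $L^2$ distance between the square roots of two densities. Shifting one demand by $s$ gives $\mathsf h^2\le s^2\|\psi'\|_2^2=\pi^2s^2$. This distance is subadditive over independent coordinates and does not increase under measurable maps. Each informative answer therefore has $\mathsf h^2\le\pi^2\epsilon^2/k^3$, given any history.

There are at most $N/(2k)$ informative queries. Conditioning on successive answers shows that the affinity $1-\mathsf h^2/2$ of the whole transcript is at least $(1-\pi^2\epsilon^2/(2k^3))_+^{\lfloor N/(2k)\rfloor}$. Hence
$$\mathrm{TV}(Q_\omega,Q_{\omega^b})^2\le\mathsf h^2\le\frac{\pi^2\epsilon^2N}{2k^4}.$$

Let $z_b$ be the expected action of the returned policy in period $b$. The loss is $\epsilon\sum_b|z_b-\omega_b|$. Lemma 6 now forces
$$N>\frac{k^4}{2\pi^2\epsilon^2}=\frac{k^6}{128\pi^2\delta^2}.\qquad\square$$

**Proof of Lemma 1.** Let $\psi(y,\xi)$ be the right derivative of the concave function $y\mapsto v_{t+1}(g_t(y,\xi))$. It is nonincreasing, right-continuous and bounded by $H$ in absolute value. So $(H-\psi(\cdot,\xi))/(2H)$ is the restriction of a distribution function. Lemma 7 and bounded differences show that, with probability at least $1-p/2$, for all $t$,
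$$\sup_y|(\hat P_t-P_t)\psi(y,\cdot)|\le\eta,\qquad\eta=O\big(H\sqrt{\Lambda/n}\big).$$

Let $\Delta_t=\hat V_t-V_t$. Then
$$\Delta_t=(\hat P_t-P_t)(v_{t+1}\circ g_t)+\hat P_t\big((\hat v_{t+1}-v_{t+1})\circ g_t\big),$$
so $\operatorname{Lip}\Delta_t\le\eta+\beta\operatorname{Lip}(\hat v_{t+1}-v_{t+1})$.

For $s\in[0,1]$, let $y_s(x)$ be the point of $A_t(x)$ nearest to the smallest maximizer of the concave function $V_t+s\Delta_t$. The convex function $s\mapsto\max_{A_t(x)}(V_t+s\Delta_t)$ has subgradient $\Delta_t(y_s(x))$. Therefore
$$\hat v_t(x)-v_t(x)=\int_0^1\Delta_t(y_s(x))\,ds .$$
Each $y_s$ is 1-Lipschitz, so $\operatorname{Lip}(\hat v_t-v_t)\le\operatorname{Lip}\Delta_t$. By induction, all these constants are at most $H\eta$. This is at most $\sqrt H$ when $n\ge CH^3\Lambda$. □

**Proof of Lemma 2.** Put $S_j=\sigma_j(y_j)$ and $S_{T+1}=0$. Then $0\le S_j\le H$ and $S_\tau\le\sqrt H$. Let $\bar S_j$ and $s_j^2$ be the conditional mean and variance of $S_{j+1}$, given the path up to $y_j$. Put $\alpha_j=P(j<\tau)$, so that $\sum_{j=t}^T\alpha_j=d$.

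Since $\pi^*_{j+1}$ is 1-Lipschitz, for $j<T$ we have
$$v_{j+1}(x')-v_{j+1}(x)\le\sigma_{j+1}(\pi^*_{j+1}(x))\,|x'-x|. \tag{7}$$
Substituting (7) into (1) gives
$$S_j\le1+\bar S_j . \tag{8}$$

Given $y_j$, let $x$ and $x'$ be independent copies of the next state. Then $|x-x'|\le1$, and (7) gives
$$\operatorname{Var}v_{j+1}(x)=E\big[((v_{j+1}(x')-v_{j+1}(x))^+)^2\big]\le\bar S_j^2+s_j^2 .$$
This bound and (8) also hold for $j=T$, because $v_{T+1}=0$. Replacing $v_{j+1}$ by $w_{j+1}$ adds at most $\sqrt H$ to the standard deviation. By Minkowski's inequality,
$$\sqrt{\operatorname{Var}\phi_j}\le E[\mathbf 1\{j<\tau\}\bar S_j]+E[\mathbf 1\{j<\tau\}s_j]+\sqrt H\alpha_j. \tag{9}$$
We bound the sum of squares of each of the three terms.

*First term.* By (8), $S_j+j$ is a submartingale. Optional stopping gives
$$E[\mathbf 1\{j<\tau\}\bar S_j]=E[\mathbf 1\{j<\tau\}S_{j+1}]\le E[\mathbf 1\{j<\tau\}(S_\tau+\tau-j-1)]\le\sqrt H\alpha_j+d .$$
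The same quantity is at most $H\alpha_j$. Since $\alpha_j\le1\le d$, it is at most
$$\sqrt H\alpha_j+\min\{H\alpha_j,d\}\le2\sqrt{H\alpha_jd}.$$
The squares sum to at most $4Hd^2$.

*Second term.* By (8), $\bar S_j^2\ge S_j^2-2H$. Jensen's inequality bounds the sum of squares by
$$E\sum_{j=t}^{\tau-1}s_j^2\le E\sum_{j=t}^{\tau-1}(S_{j+1}^2-S_j^2+2H)\le H+2Hd\le3Hd^2 .$$

*Third term.* The squares sum to at most $Hd\le Hd^2$.

The triangle inequality in $\ell^2$, applied to (9), now gives $\sum_j\operatorname{Var}\phi_j\le(3+\sqrt3)^2Hd^2\le25Hd^2$. □

**Proof of Theorem 3.** Take $n=\lceil CT^2H\Lambda/\delta^2\rceil$ with $C$ large. Since $\delta\le1$ and $H\le T$, Lemma 1 applies. Define
$$e_j(y)=(\hat P_j-P_j)\,\hat v_{j+1}(g_j(y,\cdot)),\qquad M(t,y)=E\sum_{j=t}^{\tau-1}e_j(y_j),$$
where the expectation is over the excursion from $(t,y)$, with the data fixed.

*One excursion.* We have $M(t,y)=\sum_j(\hat P_j-P_j)\phi_j$, where $\phi_j$ is as in Lemma 2 with $w=\hat v$. The law of the excursion does not depend on the data, so $\phi_j$ depends only on samples from periods after $j$.

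Reveal the samples one at a time, starting with those of period $T$. This makes $M(t,y)$ a martingale sum with increments at most $H/n$ in absolute value. On the event of Lemma 1, its conditional variances sum to at most $25Hd^2/n$.

By Freedman's inequality, the probability that this event holds and $|M(t,y)|>d\delta/(4T)$ is at most $2\exp(-n\delta^2/(832T^2H))$. Take a grid of mesh $\delta/(8TH)$ in each $Y_t$. With probability at least $1-p$, the event of Lemma 1 holds and
$$|M(t,y)|\le\frac{d\,\delta}{4T}\quad\text{at every grid point }(t,y). \tag{10}$$

*Joining the excursions.* Let $U_j(y)$ be the true expected profit of taking action $y$ in period $j$ and then following $\hat\pi$. This function is $H$-Lipschitz. Put $\mathcal E^1_j=\hat V_j-U_j$ and $\mathcal E^2_j=V_j-\hat V_j$, with both equal to zero for $j=T+1$. These functions are $2H$-Lipschitz. With $x=g_j(y,\xi_j)$,
$$\mathcal E^1_j(y)=e_j(y)+E\,\mathcal E^1_{j+1}(\hat\pi_{j+1}(x)),\qquad \mathcal E^2_j(y)\le-e_j(y)+E\,\mathcal E^2_{j+1}(\pi^*_{j+1}(x)).$$
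By (2), the two policies take the same actions before $\tau$. Iterating up to $\tau$ gives, for $i=1,2$,
$$\mathcal E^i_t(y)\le|M(t,y)|+E\big[\sup\nolimits_{y'}\mathcal E^i_\tau(y')\big].$$

We show by backward induction that $\sup\mathcal E^i_t\le(T+1-t)\delta/(2T)$. At a grid point, (10) and the induction hypothesis give
$$\mathcal E^i_t(y)\le\frac{d\delta}{4T}+\frac{(T+1-t-d)\delta}{2T}\le\frac{(T+1-t)\delta}{2T}-\frac\delta{4T}.$$
Moving off the grid adds at most $\delta/(4T)$, which completes the induction.

Thus $V_t-\delta/2\le\hat V_t\le U_t+\delta/2\le V_t+\delta/2$. It follows that $|\hat v_t-v_t|\le\delta/2$, and that $U_t(\hat\pi_t(x))\ge\hat v_t(x)-\delta/2\ge v_t(x)-\delta$. □

**Proof of Lemma 4.** Step 2 uses $O(T^3\Lambda^{5/2})$ samples, and Step 3 uses $O(mT\Lambda)$. This gives the count. Each of the four events used below fails with probability at most $p/4$ when $C_1$ and $C_2$ are large.

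Write $\mu_t^\pi=E\,\nu_{c_t,\pi_t}$, and let $\hat\mu_t^\pi$ be the corresponding average over the $m$ paths.

*The sets $W_t$ carry almost all the mass.* For a base-stock plan, the conditional mean of the period-$t$ action is a 1-Lipschitz function of any earlier state. By Assumption 2, each increment of its Doob martingale lies in an interval of length 1. This property is preserved by convex combinations. Hence
$$P(|c_t-Ec_t|>R/2)\le2e^{-R^2/(2T)}\le\min\Big\{\frac p{4T},\frac\epsilon{24TL}\Big\}.$$
The first event is that $|c_t^0-Ec_t|\le R/2$ for all $t$. Condition on such a path. Whenever $|c_t-c_t^0|\le R$, the measure $\nu_{c_t,\pi_t}$ is supported in $W_t$. So for every $\pi$,
$$\mu_t^\pi(Y_t\setminus W_t)\le\frac{\epsilon}{24TL}. \tag{11}$$

*The true profits are feasible in Step 4.* The second event is that every average in Step 2 is within $\gamma$ of its mean. Each average fails with probability at most $2e^{-2C_1\Lambda}$.

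The third event is that $f$ satisfies (5). Given the paths, the expression in (5) is then a sum of independent centered terms whose squared ranges add up to at most $T/m$. For each $\pi$, it exceeds $\epsilon/4$ with probability at most $2e^{-m\epsilon^2/(8T)}$. A union bound applies because $\log|\Pi|=O(T\Lambda)$.

On these events, Step 4 returns a feasible $\hat f$. Put $e_t=\hat f_t-f_t$. Then $|e_t|\le4\gamma$ on $W_t$ and $|e_t|\le4+2L\le6L$ on $Y_t$. Subtracting the two instances of (5) gives
$$\Big|\sum_t\int_{W_t}e_t\,d\hat\mu_t^\pi\Big|\le\epsilon/2 . \tag{12}$$

*The errors have small variation.* The set $W_t$ has at most $|\mathcal O|$ components. Cut it into at most $(2R+1)|\mathcal O|$ intervals of length at most 1. On each such interval $I$,
$$\int_I|e_t'|\le\Big|\int_Ie_t'\Big|+\operatorname{osc}_Ie_t'\le8\gamma+\operatorname{osc}_Ie_t',$$
where the oscillation is taken over the interior of $I$. The oscillations sum to at most 4, since $e_t'$ is a difference of two monotone functions with values in $[-1,1]$. Counting also the jumps at the ends of the components, $e_t\mathbf 1_{W_t}$ has total variation at most
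$$B_0=8\gamma(2R+2)|\mathcal O|+4=O(\Lambda^{3/2}).$$

*From the sample to the population.* Let $\mathcal G$ be the class of functions on $\mathbb R$ that are bounded by $4\gamma$ and have total variation at most $B_0$. Set
$$\Psi^\pi=\sum_t\sup_{e\in\mathcal G}\Big|\int e\,d(\hat\mu_t^\pi-\mu_t^\pi)\Big| .$$
Each supremum is at most $B_0$ times the uniform distance between the two distribution functions. By Lemma 7, $E\Psi^\pi\le2TB_0/\sqrt m\le\epsilon/8$.

Changing one path changes $\Psi^\pi$ by at most $8\gamma T/m=8\sqrt T/m$. Hence
$$P(\Psi^\pi>\epsilon/4)\le2e^{-m\epsilon^2/(2048T)}.$$
The fourth event is that $\Psi^\pi\le\epsilon/4$ for all $\pi\in\Pi\cup\{c\}$.

Combining this with (11) and (12),
$$|\Phi_{\hat f}(c,\pi)-\Phi_f(c,\pi)|=\Big|\sum_t\int e_t\,d\mu_t^\pi\Big|\le\frac\epsilon2+\frac\epsilon4+T\cdot6L\cdot\frac\epsilon{24TL}=\epsilon.\qquad\square$$

**Proof of Lemma 5.** Evaluate the two points $y_1<y_2$ that trisect the current interval. Discard the outer third next to the point with the smaller reported value, breaking ties arbitrarily.

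Suppose that the right third is discarded. Then $V(y_2)-V(y_1)\le2\eta$, so concavity gives $V\le V(y_2)+2\eta$ on that third. The other case is symmetric. Each step therefore lowers the maximum over the current interval by at most $2\eta$. After $K'$ steps the interval has length at most $\eta/H$, and any point $y^\circ$ in it satisfies $V(y^\circ)\ge\max V-(2K'+1)\eta$.

Evaluate $y^\circ$. Call an evaluated point *low* if its reported value is more than $2\eta$ below that of $y^\circ$. A low point has $V<V(y^\circ)$, and any other evaluated point has $V\ge V(y^\circ)-4\eta$.

If the left end of the domain is not low, take it as $a$. Otherwise bisect between that end and $y^\circ$ to find a low point $a<y^\circ$ within $\eta/H$ of a point that is not low. In both cases $V(a)\ge V(y^\circ)-5\eta$. In both cases no maximizer lies to the left of $a$, by concavity when $a$ is low. The point $b$ is found symmetrically. □

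## References

Azar, M. G., R. Munos, H. J. Kappen. 2013. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.

Bubeck, S., R. Eldan. 2016. Multi-scale exploration of convex functions and bandit convex optimization. *Conference on Learning Theory*.

Carpentier, A., C. Rouyer, A. Tsybakov, A. Akhavan. 2026. Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension. arXiv:2607.12938.

Cheung, W. C., D. Simchi-Levi. 2019. Sampling-based approximation schemes for capacitated stochastic inventory control models. *Mathematics of Operations Research* 44.

Freedman, D. A. 1975. On tail probabilities for martingales. *Annals of Probability* 3.

Han, Y., X. Fan, J. Zhang, Z. Zhou. 2026. Towards optimal inventory control under censored demand: A biased sample-average approximation approach. arXiv:2609.39397.

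Kakade, S., J. Langford. 2002. Approximately optimal approximate reinforcement learning. *International Conference on Machine Learning*.

Levi, R., R. O. Roundy, D. B. Shmoys. 2007. Provably near-optimal sampling-based policies for stochastic inventory control models. *Mathematics of Operations Research* 32.

Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.

McDiarmid, C. 1989. On the method of bounded differences. *Surveys in Combinatorics*. Cambridge University Press.

Qin, H., D. Simchi-Levi, R. Zhu. 2023. Sailing through the dark: Provably sample-efficient inventory control. Working paper.

Qin, H., D. Simchi-Levi, R. Zhu. 2026. Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380.

Truong, V.-A., R. O. Roundy. Data-driven approximation for joint pricing and inventory-control. Manuscript, School of ORIE, Cornell University.

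Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

Xie, Y., W. Ma, L. Xin. 2024. VC theory for inventory policies. arXiv:2404.11509.
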